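\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cdiv}{C_{\mathrm{div}}}

\title{Two Moments of One Step: A Short Proof of the Error Bound\\ for First-Order Trajectory Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the mean-squared error bound of Jha, Schorlepp, Geissler, Berman, and Peherstorfer for the chunked First-Order Trajectory Matching (FTM) loss. Their proof quotes strong and weak convergence rates for the stochastic trapezoidal rule. Ours needs neither. Dynkin's formula gives two conditional moments of a single summand of the loss, and the bound follows with the stated numerical constants, uniformly in the chunk length. Both proofs use smoothness of the candidate field. For fields that are only Lipschitz, as in the wording of the original statement, we prove the variance estimate, determine when the bias estimate holds, and show that it can fail.
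\end{abstract}

\section{Introduction}

\paragraph{Overview: Stability of a trajectory-based loss}
FTM \cite{ftm} fits a velocity field to sampled paths of a diffusion. Its loss is computed from $N$ path segments, called chunks, of length $\tau$, observed with time step $h$. The main theoretical result, Proposition~1 of \cite{ftm}, says that this loss has bias of order $h$ and variance of order $(1+1/\tau)/N$. It explains why very short chunks are usable once $Nh$ is large.

\paragraph{Comparison with the continuous-time loss and what it requires}
The proof in \cite{ftm}, which is the only one we know of, replaces the discrete loss by a Stratonovich integral along the same path. It then converts this integral to It\^o form and estimates the resulting terms separately. The replacement rests on a strong convergence rate, and the bias on a weak convergence rate. Both rates are quoted from the theory of stochastic Taylor schemes \cite{kp}, under smoothness assumptions on the coefficients and the field.

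\paragraph{Our approach: Two moments of one step}
We keep the loss discrete. Each summand is a function of the endpoint of one time step, and this function vanishes at the starting point. Applying the generator to the function and to its square gives the conditional mean and second moment of the summand. The variance bound then follows from orthogonality of martingale differences. The bias reduces to the error of a Riemann sum for a Lipschitz function of time. The entire proof is in Appendix~\ref{app:main}; the rest of the appendix concerns nonsmooth fields.

\paragraph{Literature review}
\textbf{\emph{Losses for the probability current velocity}}
Stratonovich estimators of this velocity predate FTM \cite{fr,lrc}. In particular, Lyu, Ray, and Crutchfield \cite{lrc} use the one-step trapezoidal loss and identify its first-order accuracy by short-time expansion. Shang, Liu, and Zhu \cite{slz} bound discretization and sampling errors for a related loss that contains the Jacobian of the field. Bebon, Godec, and Rohde \cite{bgr} prove variance and concentration bounds for continuously observed Stratonovich functionals of ergodic diffusions.

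\textbf{\emph{Discretely observed diffusions}}
Our tools are classical. Expanding conditional moments in powers of the generator is a standard device in statistics for diffusions \cite{fz,kessler,sorensen}. Controlling a sum through the conditional mean and mean square of one step is also the idea behind Milstein's convergence theorem \cite{milstein}. Our observation is that these two devices, applied to the FTM loss itself, give the whole bound.

\textbf{\emph{Nonsmooth test functions}}
For Lipschitz fields we integrate by parts on Wiener space, as F\"ollmer \cite{follmer} did to identify backward drifts; see also \cite{mns}. Our counterexample is in the spirit of Br\'ehier \cite{brehier}, who showed that Lipschitz test functions lower the weak order of SPDE discretizations.

\paragraph{Contributions}
(a) Prove the FTM error bound from Dynkin's formula, with constants independent of $h$, $\tau$, and $N$.

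(b) Characterize the Lipschitz fields for which the bound holds, and show that the additional regularity invoked in its original proof cannot simply be dropped.

\section{Setup, preliminaries, and problem formulation}

\paragraph{Setup}
As in \cite{ftm}, consider on $[0,T]$ the $\R^d$-valued diffusion
\[
\dd X(t)=b(t,X(t))\,\dd t+A(t)\,\dd W(t),\qquad \|b\|\le b_{\max},\qquad \Sigma:=AA^\top\preceq\sigma_{\max}I_d ,
\]
where $X(t)$ has a density $\rho(t)$ for each $t$. The noise may be degenerate. Let $C_b^r$ denote the functions with bounded continuous derivatives in $(t,x)$ of orders $0,\dots,r$. The coefficients are assumed sufficiently smooth in \cite{ftm}; for us $b,A\in C_b^2$ is enough. The network parameter $\theta$ is fixed, so we write $v$ for the candidate field $v_\theta$. It is always Lipschitz in $(t,x)$, with
\[
\|v\|\le V\ \text{ for some } V>0,\qquad \Cdiv:=\sup\tfrac12\,|\Tr(\Sigma\nabla v)|<\infty .
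\]

Let $T=Kh$, $t_k=kh$, and $\tau=nh$ with $1\le n\le K$. We abbreviate $X_k=X(t_k)$ and $\phi_k=\phi(t_k,X_k)$ for any function $\phi$, and write $\E_k$ for expectation given the past at time $t_k$. Constants in $O(\cdot)$ are deterministic. They may depend on $b,A,v,d,T$ and the bounds above, but not on $h,\tau,N,k$, or $\rho(0)$.

\paragraph{Dynkin's formula}
Let $\cL=\partial_t+\langle b,\nabla\rangle+\frac12\Sigma:\nabla^2$. If $F\in C^2$ and its derivatives up to order two grow at most polynomially, then the diffusion started at any point satisfies $\frac{\dd}{\dd t}\E F(t,X(t))=\E\,\cL F(t,X(t))$. This is It\^o's formula after taking expectations. For $F\in C_b^2$ it holds with any initial law.

\paragraph{Problem formulation}
The population loss is
\begin{equation}\label{eq:J}
J_\tau=\E\Big[\frac1\tau\int_t^{t+\tau}\|v(s,X(s))\|^2\,\dd s-\frac2\tau\int_t^{t+\tau}v(s,X(s))\circ\dd X(s)\Big],
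\end{equation}
with $t$ uniform on $[0,T-\tau]$. The empirical loss $\widehat J_{h,\tau}$ is the average of $N$ independent copies of
\[
Y=\frac1\tau\sum_{k=m}^{m+n-1}Z_k,\qquad Z_k=h\|v_k\|^2-\langle v_k+v_{k+1},X_{k+1}-X_k\rangle ,
\]
with $m$ uniform on $\{0,\dots,K-n\}$. Both $t$ and $m$ are independent of $X$. The bound of \cite{ftm} asserts that there are $C,\tilde C>0$ such that
\begin{equation}\label{eq:mse}
\E\big[(\widehat J_{h,\tau}-J_\tau)^2\big]\le
2\Big(V^4+12\Big(V^2b_{\max}^2+\frac{\sigma_{\max}V^2}{\tau}+\Cdiv^2\Big)+\tilde Ch\Big)\frac1N+4C^2V^2h^2 .
\end{equation}
The left side equals $N^{-1}\Var Y+(\E Y-J_\tau)^2$. It therefore suffices to show
\begin{align}
\Var Y&\le 2V^4+24\Big(V^2b_{\max}^2+\frac{\sigma_{\max}V^2}{\tau}+\Cdiv^2\Big)+O(h),\label{eq:var}\\
\E Y-J_\tau&=O(h).\label{eq:bias}
\end{align}

\section{The error of the chunked loss}

\subsection{From one time step to a whole chunk}

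\paragraph{The population loss as a time average}
Define
\[
g=\|v\|^2-2\langle v,b\rangle-\Tr(\Sigma\nabla v),\qquad \ell(t)=\E\,g(t,X(t)).
\]
As in \cite{ftm}, the Stratonovich differential is $v\circ\dd X=\langle v,\dd X\rangle+\frac12\Tr(\Sigma\nabla v)\,\dd t$. This also makes sense for Lipschitz $v$, since $\nabla v(t,\cdot)$ exists almost everywhere and $X(t)$ has a density. The $\dd W$ term has mean zero, so \eqref{eq:J} reads
\begin{equation}\label{eq:S}
J_\tau=\E\,\ell(S),\qquad S=(T-\tau)U+\tau U',
\end{equation}
with $U,U'$ independent and uniform on $[0,1)$. The discrete counterpart of $S$ is $t_{m+j}$, where $j$ is uniform on $\{0,\dots,n-1\}$ and independent of $m$ and $X$. In this notation, $\E Y=h^{-1}\E Z_{m+j}$.

\paragraph{Two conditional moments}
The only computation with the diffusion that we need is the following.

\begin{lemma}\label{lem}
If $v\in C_b^4$, then
\[
\E_kZ_k=h\,g_k+O(h^2),\qquad \E_kZ_k^2=4h\,\langle v_k,\Sigma(t_k)v_k\rangle+O(h^2).
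\]
\end{lemma}

\begin{proposition}[{cf.\ \cite[Proposition~1]{ftm}}]\label{prop:main}
If $v\in C_b^4$, then \eqref{eq:mse} holds with $C,\tilde C$ independent of $h$, $\tau$, $N$, and $\rho(0)$.
\end{proposition}

Both are proved in Appendix~\ref{app:main}. Uniformity in $\tau$ is what allows the bound to be used in the regime $\tau\approx h$ favored in \cite{ftm}.

\subsection{Smooth versus Lipschitz fields}

\paragraph{The regularity hypothesis}
Proposition~1 of \cite{ftm} is worded for bounded Lipschitz fields. Its proof assumes further regularity of $v$, and its constants depend on bounds for derivatives. Our hypothesis $v\in C_b^4$ makes this assumption explicit; four derivatives is the customary requirement for weak order one \cite[Chapter~14]{kp}. To cover the literal wording as well, consider the Riemann-sum error
\[
R_{h,\tau}=\E\,\ell(t_{m+j})-\E\,\ell(S),
\]
which involves only the deterministic scalar function $\ell$.

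\begin{proposition}\label{prop:lip}
For every bounded Lipschitz $v$, the variance bound \eqref{eq:var} holds and
\[
\E Y-J_\tau=R_{h,\tau}+O(h).
\]
Hence \eqref{eq:mse} holds for all $N$, with common constants over a given set of pairs $(h,\tau)$, if and only if $R_{h,\tau}/h$ is bounded on that set. It is bounded over all pairs if $t\mapsto\rho(t)$ is Lipschitz in $L^1$ and $\sup_t\|\nabla\rho(t)\|_{L^1}<\infty$.
\end{proposition}

The proof, in Appendix~\ref{app:lip}, replaces Lemma~\ref{lem} and reuses the rest of the argument.

\paragraph{Some additional regularity is necessary}
The regularity may thus come from the field or from the marginals. Without either, the bound can be false.

\begin{proposition}\label{prop:counter}
For $d=2$, $\tau=T=1$, and $b=0$, there are $A\in C^\infty$, a probability density $\rho(0)$, and $v\in C_b^1$ such that \eqref{eq:mse} fails for every choice of $C,\tilde C$ independent of $h$ and $N$.
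\end{proposition}

The example is given in Appendix~\ref{app:counter}.

\section{Conclusions and limitations}

The FTM error bound follows from two conditional moments of one summand. No pathwise comparison between the discrete and continuous losses is required.

\emph{Limitations} \textit{(i)} Like \cite{ftm}, we treat a fixed field, bounded drift, and additive noise in finite dimension. We do not bound the error of a trained minimizer. \textit{(ii)} The counterexample has degenerate noise, and its field and initial density are obtained nonconstructively. We do not decide whether uniform ellipticity, or square integrability of the probability current velocity, is by itself enough for all Lipschitz fields.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem} and Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem}]
By the Markov property, we may start the diffusion at $X_k=x$. Then $Z_k=f(t_{k+1},X_{k+1})$, where
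\[
f(t,y)=(t-t_k)\|v(t_k,x)\|^2-\langle v(t_k,x)+v(t,y),\,y-x\rangle .
\]
For $F=f$ and $F=f^2$, two applications of Dynkin's formula give
\[
\E_kF(t_{k+1},X_{k+1})=F(t_k,x)+h\,\cL F(t_k,x)+\int_{t_k}^{t_{k+1}}(t_{k+1}-r)\,\E_k\cL^2F(r,X(r))\,\dd r .
\]
The integral is $O(h^2)$, because $\cL^2F(r,y)=O(1+\|y-x\|^2)$ and $\E_k\|X(r)-x\|^2=O(1)$. At the point $(t_k,x)$,
\[
f=0,\qquad \partial_tf=\|v\|^2,\qquad \nabla f=-2v,\qquad \nabla^2f=-\nabla v-\nabla v^\top .
\]
At this point, therefore, $\cL f=g$ and $\cL(f^2)=2f\cL f+\langle\nabla f,\Sigma\nabla f\rangle=4\langle v,\Sigma v\rangle$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Variance.} Put $G=\frac12V^2+2Vb_{\max}+2\Cdiv$, so that $|g-\frac12V^2|\le G$. Suppose that $\sigma_{\max}>0$. Lemma~\ref{lem} gives
\begin{equation}\label{eq:two}
\big|\E_kZ_k-\tfrac12hV^2\big|\le hG+O(h^2),\qquad \E Z_k^2\le12\sigma_{\max}V^2h+O(h^3),
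\end{equation}
where the second bound uses $2h^2\le\varepsilon h+h^3/\varepsilon$ with a small fixed $\varepsilon$. For each value of $m$, write
\[
Y-\tfrac12V^2=\frac1\tau\sum_{k=m}^{m+n-1}\big(\E_kZ_k-\tfrac12hV^2\big)+\frac1\tau\sum_{k=m}^{m+n-1}\big(Z_k-\E_kZ_k\big).
\]
The first term is at most $G+O(h)$ in absolute value. The summands of the second are martingale differences, hence orthogonal, with second moments at most $\E Z_k^2$. Since $nh=\tau$ and $nh^3/\tau^2\le h$,
\[
\Var Y\le\E\big(Y-\tfrac12V^2\big)^2\le2G^2+\frac{24\sigma_{\max}V^2}{\tau}+O(h).
\]
This also holds if $\sigma_{\max}=0$, because the martingale differences then vanish. By Cauchy--Schwarz, $G^2\le\frac34V^4+12(V^2b_{\max}^2+\Cdiv^2)$, which proves \eqref{eq:var}.

\emph{Bias.} Lemma~\ref{lem} gives $\E Y=\E\,\ell(t_{m+j})+O(h)$. The function $\ell$ is Lipschitz, since $\ell'(t)=\E\,\cL g(t,X(t))=O(1)$. Realize the indices as $m=\lfloor(K-n+1)U\rfloor$ and $j=\lfloor nU'\rfloor$, with $U,U'$ from \eqref{eq:S}. Then $|t_{m+j}-S|\le2h$, so $\E Y=\E\,\ell(S)+O(h)$. This is \eqref{eq:bias}.
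\end{proof}

\subsection{Proof of Proposition~\ref{prop:lip}}\label{app:lip}

We use the Cameron--Martin formula: for deterministic $\psi\in L^2([0,T];\R^d)$ and bounded measurable $\Phi$,
\[
\E\,\Phi\Big(W+\int_0^{\cdot}\psi\,\dd r\Big)=\E\Big[\Phi(W)\exp\Big(\int_0^T\langle\psi,\dd W\rangle-\frac12\int_0^T\|\psi\|^2\,\dd r\Big)\Big].
\]

\begin{proof}
Write $X_{k+1}-X_k=D+\xi$, where $D=\int b\,\dd r$ and $\xi=\int A\,\dd W$ are integrals over $[t_k,t_{k+1}]$. Then $D=O(h)$, while $\xi$ and $v_{k+1}-v_k$ are $O(h^{1/2})$ in conditional $L^4$.

\emph{Second moment.} The variable
\[
Z_k+2\langle v_k,\xi\rangle=h\|v_k\|^2-\langle v_k+v_{k+1},D\rangle-\langle v_{k+1}-v_k,\xi\rangle
\]
is $O(h)$ in $L^2$, and $\E\langle v_k,\xi\rangle^2\le\sigma_{\max}V^2h$. Thus $\E Z_k^2\le8\sigma_{\max}V^2h+O(h^2)$. As before, this gives the second bound in \eqref{eq:two} when $\sigma_{\max}>0$.

\emph{Conditional mean, drift part.} For $l\in\{k,k+1\}$, the vector $D-hb_l$ is $O(h^{3/2})$ in conditional $L^2$. Its conditional mean is $O(h^2)$, by Dynkin's formula for $b$. Splitting $v_l=v_k+(v_l-v_k)$, we obtain
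\[
\E_k\langle v_l,D\rangle=h\,\E_k\langle v_l,b_l\rangle+O(h^2).
\]

\emph{Conditional mean, noise part.} We have $\E_k\langle v_k,\xi\rangle=0$. To treat $v_{k+1}$, fix a coordinate $i$ and shift $W$ using $\psi=\varepsilon A^\top e_i\mathbf 1_{[t_k,t_{k+1}]}$. The resulting solution $X^\varepsilon$ has the extra drift $\varepsilon\Sigma e_i$ during this step, and
\begin{equation}\label{eq:cm}
\E_k\,v^i(t_{k+1},X^\varepsilon_{k+1})=\E_k\Big[v^i_{k+1}\exp\Big(\varepsilon\xi^i-\frac{\varepsilon^2}2\int_{t_k}^{t_{k+1}}\Sigma_{ii}\,\dd r\Big)\Big].
\end{equation}
Since the noise is additive, $X^\varepsilon-X$ solves an ordinary differential equation along each path, and it is $O(|\varepsilon|)$ by Gr\"onwall's inequality. Its derivative $\eta$ at $\varepsilon=0$ solves $\dot\eta=(\nabla b)\eta+\Sigma e_i$ with $\eta(t_k)=0$. Hence $\eta(t_{k+1})=h\Sigma(t_{k+1})e_i+O(h^2)$. By Rademacher's theorem, $v(t_{k+1},\cdot)$ is almost surely differentiable at $X_{k+1}$, which has a density. We may thus differentiate \eqref{eq:cm} at $\varepsilon=0$ by dominated convergence. Summing over $i$ gives
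\[
\E_k\langle v_{k+1},\xi\rangle=h\,\E_k\big[\Tr(\Sigma\nabla v)\big]_{k+1}+O(h^2).
\]

\emph{Variance and bias.} With the bounded function $\beta=\langle v,b\rangle+\Tr(\Sigma\nabla v)$, we have shown that
\[
h^{-1}\E_kZ_k=\|v_k\|^2-\langle v_k,b_k\rangle-\E_k\beta_{k+1}+O(h)=g_k+\beta_k-\E_k\beta_{k+1}+O(h).
\]
The first expression gives the first bound in \eqref{eq:two}, so \eqref{eq:var} follows as in Appendix~\ref{app:main}. The second gives
\[
\E Y-J_\tau=R_{h,\tau}+\E[\beta_{m+j}-\beta_{m+j+1}]+O(h).
\]
One of $m$ and $j$ ranges over at least $K/2$ consecutive values. The average over that index telescopes, so the middle term is at most $4\|\beta\|_\infty/K=O(h)$ in absolute value. The stated equivalence follows; for necessity, let $N\to\infty$ in \eqref{eq:mse}.

\emph{Regular marginals.} Put $w=\|v\|^2-2\langle v,b\rangle$, so that $g=w-\nabla\cdot(\Sigma v)$. Integration by parts in $x$ gives
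\[
\ell(t)-\ell(s)=\int\Big(g(t)\big(\rho(t)-\rho(s)\big)+\big(w(t)-w(s)\big)\rho(s)+\big\langle(\Sigma v)(t)-(\Sigma v)(s),\nabla\rho(s)\big\rangle\Big)\dd x .
\]
Under the hypotheses on $\rho$, each of the three integrals is bounded by a constant times $|t-s|$. So $\ell$ is Lipschitz, and the coupling with $|t_{m+j}-S|\le2h$ bounds $R_{h,\tau}/h$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Let $s(t)=e^{-1/(2t)}$ and $a(t)=s(t)/t$, both extended smoothly by $0$ at $t=0$. Set
\[
A(t)=\begin{pmatrix}1&0\\a(t)&0\end{pmatrix},\qquad M(t)=\int_0^tA\,\dd W .
\]
Then $\Sigma_{12}=a$, and the second coordinate of $M(t)$ is a centered Gaussian with variance $\int_0^ta^2\,\dd r=s(t)^2$. For $p\in L^1(\R^2)$, $v\in C_b^1$, and $h=1/K$, define
\[
q_{p,v}(t)=\int p(x)\,\E\Tr\big(\Sigma(t)\nabla v(t,x+M(t))\big)\,\dd x,\qquad
B_h(p,v)=\sum_{k=0}^{K-1}q_{p,v}(t_k)-\frac1h\int_0^1q_{p,v}\,\dd t .
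\]
Each $B_h$ is a bounded bilinear form. If $p=\rho(0)$, then $R_{h,1}(-v)-R_{h,1}(v)=2hB_h(p,v)$.

Suppose that \eqref{eq:mse} holds for every initial density and every $v\in C_b^1$, with constants that may depend on both. By Proposition~\ref{prop:lip}, $\sup_h|B_h(p,v)|<\infty$ for every density $p$, and by linearity for every $p\in L^1$. The uniform boundedness principle, applied in each argument, gives a constant $c$ such that
\[
|B_h(p,v)|\le c\,\|p\|_{L^1}\|v\|_{C_b^1}\qquad\text{for all }h,p,v.
\]
Since $\nabla v$ is bounded and continuous, we may let $p$ tend to the point mass $\delta_0$ and obtain $|B_h(\delta_0,v)|\le c\|v\|_{C_b^1}$.

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and consider the fields
\[
u(t,x)=\chi(t)\tanh\big(x_2/s(t)\big)\,e_1,\qquad u^h=h\cos(2\pi t/h)\,u .
\]
They belong to $C_b^1$, and $\limsup_{h\to0}\|u^h\|_{C_b^1}\le2\pi$. Since $\Tr(\Sigma\nabla u)=a\,\partial_2u_1$, we have $q_{\delta_0,u}(t)=\gamma\chi(t)/t$, where $\gamma=\E\tanh'(\zeta)>0$ for a standard normal $\zeta$. The cosine equals one on the grid. By convergence of Riemann sums and the Riemann--Lebesgue lemma,
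\[
B_h(\delta_0,u^h)=h\sum_{k=0}^{K-1}q_{\delta_0,u}(t_k)-\int_0^1\cos(2\pi t/h)\,q_{\delta_0,u}(t)\,\dd t\;\longrightarrow\;\gamma\int_0^1\frac{\chi(t)}t\,\dd t .
\]
Thus $\gamma\int_0^1\chi(t)t^{-1}\,\dd t\le2\pi c$ for every such $\chi$. This contradicts $\int_0^1t^{-1}\,\dd t=\infty$.
\end{proof}

\end{document}
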